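# Nonlocal Stability of Suboptimal Model Predictive Control with a Damped Semismooth Predictor Corrector Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal model predictive control (MPC) replaces exact optimization by a fixed number of solver iterations per sample. The standard stability theorems for the resulting plant-optimizer loop need small state increments and a Lipschitz continuous optimal feedback. This paper removes both requirements for a damped semismooth predictor-corrector method, whose subproblems are linear systems. We assume standard terminal conditions, a unique minimizer at the origin, and strongly regular global minimizers on a compact set that ideal MPC maps into its interior. Given one accurate initial solution on each of finitely many solution branches, a fixed number of linear solves per sample keeps this set invariant and enforces the constraints exactly. If the stage cost has a quadratic lower bound, the loop is input-to-state stable on the whole set. With Lipschitz second derivatives and a suitable complementarity function, any power lower bound suffices, and the number of solves is doubly logarithmic in the accuracy, uniformly over active set changes. We also give a linear-quadratic problem, with weakly active constraints at the origin, on which the undamped method is not asymptotically stabilizing for any number of iterations.

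## I. Introduction

Model predictive control (MPC) computes each input from a finite horizon optimal control problem (OCP). When the OCP cannot be solved within one sampling period, the controller can carry an approximate solution from sample to sample and improve it with a few iterations. The optimizer then has dynamics of its own, and stability must be proved for the coupled system.

The semismooth predictor-corrector (SSPC) method [2] suits this purpose because an iteration costs one linear solve. Liao-McPherson, Nicotra and Kolmanovsky [1, Thm. 6] state that SSPC with sufficiently many corrector steps makes the origin asymptotically stable, with an unspecified region of attraction. Their follow-up [3] treats disturbances and any uniformly convergent optimizer. Zanelli, Tran-Dinh and Diehl [4], extending [5], construct a Lyapunov function for short sampling periods. Short sampling periods are also used in [6]–[8].

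Both [3] and [4] follow a single Lipschitz solution branch, and both need the state increment to be small relative to the convergence radius of the optimizer. Recovery of an invariant set of ideal MPC is asserted in [1, Thm. 7] and [3, Thm. 5], but the proofs do not remove this restriction. In the arXiv version of [3], the admissible increment is proportional to $1/(\sigma(\ell)+b)$, where $b$ is the Lipschitz constant of the branch. The proof lets this quantity tend to infinity with the iteration count $\ell$, although it is at most $1/b$.

A different approach [9], [10] shifts a feasible input sequence, completes it with a terminal control law, and accepts only cost improvements. It is nonlocal and allows discontinuous feedback, but it does not bound the distance from optimality after a given amount of computation.

This paper makes three contributions.

First, we prove a nonlocal stability theorem for a damped SSPC method (Theorem 3). It applies on any compact set that ideal MPC maps into its interior, provided the global minimizers there are strongly regular and the one at the origin is unique. The sampling period is arbitrary, the set may be disconnected, and the optimal feedback may be discontinuous. The method tracks finitely many solution branches, each initialized offline, and satisfies the constraints exactly. Asymptotic stability needs either a growth condition on the stage cost or, on sublevel sets without disturbances, a known terminal law (Corollary 1).

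Second, for Lipschitz second derivatives and a suitable complementarity function, all but an explicit number of corrector steps square the residual (Theorem 1). That number does not depend on the distance to an active set change.

Third, we show that some modification of SSPC is necessary: [1, Thm. 6] can fail when constraints are weakly active at the origin (Proposition 1).

Several ingredients are borrowed. Subdividing the parameter increment is from [2], and the line search on the squared residual is from [11]. Following several local minimizers is classical in parametric optimization [12]. Constraint tightening has been used to absorb solver error in linear MPC [13], [14]. The counting argument in Theorem 1 is in the spirit of the crossover events of [15]. Cycles of Newton's method for piecewise linear equations appear in [16], [17].

## II. Problem Setting and Control Strategy

The plant is
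$$x_{k+1}=f_d(x_k,u_k)+d_k,\qquad d_k\in\mathcal D. \tag{1}$$
At the state $x$, the OCP in the variable $w=(\xi,u)$ is
$$\begin{aligned}\min_w\ \ &J(w)=V_f(\xi_N)+\textstyle\sum_{i=0}^{N-1}l(\xi_i,u_i)\\ \text{s.t. }\ &\xi_0=x,\quad c_N(\xi_N)\le0,\\ &\xi_{i+1}=f_d(\xi_i,u_i),\quad c(\xi_i,u_i)\le0,\quad i=0,\dots,N-1.\end{aligned}\tag{2}$$
Let $V(x)$ be its optimal value and $\Gamma$ the set of states at which it is feasible. Put $Z=\{c\le0\}$ and $X_f=\{c_N\le0\}$. The set of successors of $x$ under ideal MPC is
$$\Phi(x)=\{f_d(x,u_0): w\text{ is a global minimizer of (2)}\}.$$

**Assumption 1.** The functions in (2) are $\mathcal C^2$, and the inputs allowed by $Z$ lie in a compact set.

**Assumption 2.** There is $\alpha_l\in\mathcal K_\infty$ with $l(x,u)\ge\alpha_l(\|x\|)$ on $Z$. Moreover $V_f\ge0$, $V_f(0)=0$ and $0\in X_f$. For each $x\in X_f$ there is $u$ with $(x,u)\in Z$, $f_d(x,u)\in X_f$ and $V_f(f_d(x,u))+l(x,u)\le V_f(x)$.

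It follows that $V(0)=0$ and $V(x)\ge\alpha_l(\|x\|)$. Shifting a feasible $w$ and appending a terminal input gives
$$V(f_d(x,u_0))\le J(w)-\alpha_l(\|x\|). \tag{3}$$

Our aim is to reproduce the behavior of ideal MPC on a prescribed set $\Omega$ with a fixed number of linear solves per sample. Section III states what is required of $\Omega$, and Section IV defines the controller. Sections V and VI analyze the optimizer and the closed loop. Section VII gives two examples.

## III. Background

We use the comparison argument behind input-to-state stability (ISS) [18, Lemma 3.5]. Suppose nonnegative sequences satisfy
$$\alpha_1(s_k)\le W_k\le\alpha_2(s_k),\qquad W_{k+1}-W_k\le-\alpha_3(s_k)+\alpha_4(n_k),$$
with $\alpha_i\in\mathcal K_\infty$. Then there are $\hat\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K$, depending only on the $\alpha_i$, such that
$$s_k\le\hat\beta(s_0,k)+\hat\gamma(\sup\nolimits_i n_i). \tag{4}$$

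Write the constraints of (2) as $g(w,x)=0$ and $h(w)\le0$, where $h$ has $q\ge1$ components. Let $z=(w,\lambda,v)$ and $\mathcal L=J+\lambda^Tg+v^Th$. The Karush-Kuhn-Tucker (KKT) conditions are
$$\nabla_w\mathcal L=0,\quad g=0,\quad h\le0,\quad v\ge0,\quad v^Th=0.$$
Constraint $i$ is *weakly active* if $h_i=v_i=0$. We call a KKT point *regular* if it satisfies both of the following conditions.

- LICQ: the gradients of $g$ and of the active $h_i$ with respect to $w$ are linearly independent.
- SSOSC: $\nabla_w^2\mathcal L$ is positive definite on the common null space of $\nabla_wg$ and of the $\nabla h_i$ with $v_i>0$.

Such points are strongly regular in the sense of Robinson [19]. In particular, if $\bar z$ is regular at $\bar x$, then each $x$ near $\bar x$ has exactly one KKT point near $\bar z$. That point is regular and depends continuously on $x$.

**Assumption 3.** The set $\Omega\subset\Gamma$ is compact and contains the origin. For $x\in\Omega$, every global minimizer of (2), with its multipliers, is a regular KKT point. The global minimizer at $x=0$ is unique.

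**Assumption 4.** The set $\mathcal D$ is compact and contains the origin, and $\Phi(x)+\mathcal D\subset\operatorname{int}\Omega$ for all $x\in\Omega$.

Nothing is assumed about other KKT points, or about uniqueness of minimizers away from the origin.

**Definition 1.** A *branch* is a continuous map $S_j$ on a compact convex set $P_j$ such that $S_j(p)$ is a regular KKT point at each $p\in P_j$. Its cost is denoted by $V_j(p)$ and its successor state $\xi_1$ by $\varphi_j(p)$. Branches $S_1,\dots,S_{n_b}$ form an *atlas* if there is $\delta>0$ such that, for every $x\in\Omega$, some $P_j$ contains the closed $\delta$-ball around $x$ and has $V_j(x)=V(x)$.

**Lemma 1.** Under Assumptions 1 and 3, an atlas exists and $\Phi(\Omega)$ is compact.

*Proof.* Minimizers exist on $\Gamma$ because the inputs are bounded. Robinson's theorem extends each minimizer at $x\in\Omega$ to a branch on a ball around $x$. Hence $V$ is upper semicontinuous at each point of $\Omega$.

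It follows that the bounded set of pairs $(x,w)$, with $x\in\Omega$ and $w$ optimal, is closed. By the LICQ, the multipliers are continuous on this set. The corresponding pairs $(x,z)$ therefore form a compact set, and so does $\Phi(\Omega)$. Cover these pairs by the neighborhoods from Robinson's theorem, with the radius of each parameter ball halved. A finite subcover gives an atlas. ∎

**Remark 1.** Let $\Omega=\{V\le\bar V\}$, $\bar V>0$, satisfy Assumption 3. By (3) and upper semicontinuity, $\Phi(\Omega)\subset\{V<\bar V\}\subset\operatorname{int}\Omega$. Thus Assumption 4 holds for a small ball $\mathcal D$.

A single branch is an atlas whenever the minimizer is unique and regular on a compact convex neighborhood of $\Omega$. This is the case for small $\bar V$.

## IV. The Damped Semismooth Predictor Corrector Method

**Definition 2.** A positively homogeneous function $\psi:\mathbb R^2\to\mathbb R$ of degree one is *admissible* if:

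1. away from the origin, $\nabla\psi$ exists and is locally Lipschitz, nonzero and componentwise nonnegative;
2. $\psi(a,b)\le\min(a,b)$, and $\psi(a,b)=0$ exactly when $\min(a,b)=0$.

It is *flat* if also $\psi=\min$ on the discs of radius $\sigma/4$ around $(\sigma,0)$ and $(0,\sigma)$, for all $\sigma>0$.

The Fischer-Burmeister function $\psi_{FB}=a+b-\sqrt{a^2+b^2}$ [20], used in [1], is admissible. A flat example is
$$\psi_\flat(a,b)=\min(a,b)-\frac{\max\{0,\,|a+b|-2|a-b|\}^2}{8|a+b|},$$
where the fraction is zero if $a+b=0$.

To check this, note that $\psi_\flat$ differs from $\min$ only where $t=(a-b)/|a+b|$ satisfies $|t|<1/2$. This set misses the discs, and on it $\psi_\flat$ has the sign of $a+b$. There $\partial_a\psi_\flat$ equals $\frac12(\frac12-t)(\frac32-t)$ if $a+b>0$, and $\frac12(\frac12-t)(\frac52+t)$ if $a+b<0$. Replacing $t$ by $-t$ gives $\partial_b\psi_\flat$. These derivatives match those of $\min$ at $|t|=1/2$.

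Fix an admissible $\psi$, and let $\partial\psi$ be its Clarke gradient [21]. Every element of $\partial\psi$ is nonnegative and nonzero. By homogeneity, there is $\beta\ge1$ such that $\psi$ is $\beta$-Lipschitz and $\nabla(\psi^2)$ is $2\beta$-Lipschitz. Therefore
$$\psi(y+y')^2\le\psi(y)^2+2\psi(y)\,\omega^Ty'+\beta\|y'\|^2,\qquad\omega\in\partial\psi(y). \tag{5}$$

For a tightening $\eta\ge0$, put $y_i=(-h_i(w)-\eta,\,v_i)$ and
$$G_\eta(z,p)=(\nabla_w\mathcal L,\,g,\,y_1,\dots,y_q),\qquad F_\eta(z,p)=(\nabla_w\mathcal L,\,g,\,\psi(y_1),\dots,\psi(y_q)).$$
The zeros of $F_0$ are the KKT points, and the derivatives of $G_\eta$ do not depend on $\eta$. For any $\omega_i\in\partial\psi(y_i)$, define
$$\Lambda=\operatorname{blkdiag}(I,I,\omega_1^T,\dots,\omega_q^T),\qquad B=\Lambda\nabla_zG.$$
Then $\|\Lambda\|\le\beta$, and Euler's identity gives $F_\eta=\Lambda G_\eta$.

A *predictor step* from $(z,p)$ to the parameter $p'$ computes $\bar z=z-B^{-1}\Lambda\nabla_pG\,(p'-p)$ with $\eta=0$. It returns whichever of $z$ and $\bar z$ has the smaller residual $\|F_0(\cdot,p')\|$.

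A *corrector step* solves $B\Delta=-F_\eta(z,p)$. It returns $z+t\Delta$ for the first $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$\|F_\eta(z+t\Delta,p)\|^2\le(1-t/2)\|F_\eta(z,p)\|^2. \tag{6}$$

The controller stores one pair $(z^j,p^j)$ per branch of an atlas, and has integer parameters $M\ge1$, $\ell$ and $T$. At sample $k$, it lets $p_k^j$ be the projection of $x_k$ onto $P_j$ and proceeds as follows.

1. For each $j$, move from $p^j_{k-1}$ to $p^j_k$ in $M$ equal increments. Take one predictor step and one corrector step with $\eta=0$ per increment.
2. For each $j$, take $\ell$ further corrector steps with $\eta=0$. Store the result as $z_k^j$.
3. Among the $j$ with $x_k\in P_j$, select an index $j_k$ that minimizes $J(w_k^j)$.
4. Set $\eta=\|F_0(z_k^{j_k},x_k)\|$ and take $T$ corrector steps for $F_\eta$ from a copy of $z_k^{j_k}$. Apply the first input of the result.

Each sample thus costs $n_b(2M+\ell)+T$ linear solves.

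## V. ISS Properties of the Damped Method

In this section Assumption 1 holds and an atlas is fixed. All constants are common to its branches, and we omit the index $j$. Let $L\ge1$ be a Lipschitz constant of $G_0$ on a closed ball containing all $(z,p)$ with $p\in P$ and $\|z-S(p)\|\le1$. The first lemma is proved in the appendix.

**Lemma 2.** There are $K\ge1$ and $\rho\in(0,1]$ such that, whenever $p\in P$, $\|z-S(p)\|\le\rho$ and $0\le\eta\le\rho$,
$$\|B^{-1}\|\le K,\qquad\|z-S(p)\|\le K\|F_0(z,p)\|, \tag{7}$$
and $\|\nabla_zG(z,p)-\nabla_zG(S(p),p)\|\le1/(8\beta K)$.

Define
$$\kappa=\beta LK,\qquad\theta=1-\frac1{8\kappa^2},\qquad\chi=1+2\beta\sqrt q.$$
The map $F_0$ is $\beta L$-Lipschitz, and $\|F_\eta-F_0\|\le\beta\sqrt q\,\eta$. Applying (7) to $z=S(p')$ shows that $S$ is locally $\kappa$-Lipschitz. It is therefore $\kappa$-Lipschitz on the convex set $P$.

**Lemma 3.** Suppose $p\in P$, $\|z-S(p)\|\le\rho$ and $\|F_\eta(z,p)\|+\beta\sqrt q\,\eta\le\rho/(2K)$. Then all trial points of a corrector step lie within $\rho$ of $S(p)$, and the accepted step has $t\ge1/(2\kappa^2)$. The result $z^+$ satisfies
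$$\|F_\eta(z^+,p)\|\le\theta\|F_\eta(z,p)\|.$$
In particular, $z^+$ satisfies the same hypotheses.

*Proof.* Put $r=\|F_\eta(z,p)\|$. By (7), $\|z-S(p)\|\le\rho/2$ and $\|\Delta\|\le Kr\le\rho/2$. This proves the first claim.

The increment $G_\eta(z+t\Delta,p)-G_\eta(z,p)$ has norm at most $tLKr$. By Lemma 2, it differs from $t\nabla_zG\,\Delta$ by at most $tr/(4\beta)$. Summing (5) over the components gives
$$\|F_\eta(z+t\Delta,p)\|^2\le(1-2t+t/2+\kappa^2t^2)\,r^2.$$
Thus (6) holds for all $t\le\kappa^{-2}$. The accepted step has $t\ge1/(2\kappa^2)$, and then $1-t/2\le\theta^2$. ∎

Fix $0<\bar r\le\rho/(2K\chi)$. Call $(z,p)$ *close* if
$$p\in P,\qquad\|z-S(p)\|\le\rho,\qquad\|F_0(z,p)\|\le\bar r.$$

For the next result, suppose that $\psi$ is flat and that the functions in (2) have locally Lipschitz second derivatives. Let $L_2$ be a Lipschitz constant of $\nabla_zG$ on the ball used to define $L$, and put $C_0=\beta\kappa K^2L_2$.

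Let $y_i^*(p)$ be the value of $y_i$ at $S(p)$ with $\eta=0$, and call $\sigma_i(p)=\|y_i^*(p)\|$ the *margin* of constraint $i$. Let $q_0$ be the largest number of weakly active constraints at any point of any branch. If $q_0<q$, the $(q_0+1)$th smallest margin is continuous and positive on $P$. We can therefore reduce $\bar r$ so that
$$C_0\bar r\le\tfrac12,\qquad\#\{i:\sigma_i(p)<4LK\bar r\}\le q_0\quad\text{for all }p\in P. \tag{8}$$

**Theorem 1.** Let $\psi$ be flat, let the second derivatives be locally Lipschitz, and let (8) hold. Let $r_0,r_1,\dots$ be the residuals of successive corrector steps with $\eta=0$, started from a close pair. Then $r_{n+1}\le C_0r_n^2$ for all but at most
$$\ell_0=\lfloor16\,q_0\kappa^2\ln(7\kappa)\rfloor$$
values of $n$.

*Proof.* Define
$$U_n=\{i:0<\sigma_i<4LKr_n\},\qquad s_n=\Big(\sum_{i\in U_n}\sigma_i^2\Big)^{1/2}.$$
Let $z$ be the $n$th iterate, $z^*=S(p)$, and $z^\circ=z+\Delta$. Since $F_0=\Lambda G_0$,
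$$B(z^\circ-z^*)=\Lambda\big[\nabla_zG(z)(z-z^*)-G_0(z)+G_0(z^*)\big]-\Lambda G_0(z^*).$$
The bracket has norm at most $L_2K^2r_n^2/2$.

The only possibly nonzero entries of $\Lambda G_0(z^*)$ are the numbers $\omega_i^Ty_i^*$. If $i\notin U_n$, then either $y_i^*=0$ or $\|y_i-y_i^*\|\le LKr_n\le\sigma_i/4$. In the second case, flatness makes $\omega_i$ orthogonal to $y_i^*$. Hence $\|\Lambda G_0(z^*)\|\le\beta s_n$, and
$$r^\circ:=\|F_0(z^\circ,p)\|\le\tfrac12C_0r_n^2+\beta\kappa s_n.$$

If $\beta\kappa s_n\le C_0r_n^2/2$, then $r^\circ\le C_0r_n^2\le r_n/2$. The full step is accepted, and the claimed inequality holds.

Call the other indices $n$ *bad*. For them, $s_n>0$ and $r^\circ\le2\beta\kappa s_n$. If the full step is rejected, then $r_{n+1}\le r_n<\sqrt2\,r^\circ$. Whether or not it is accepted, we get $r_{n+1}\le3\beta\kappa s_n$. Thus every bad $n$ satisfies
$$1\le\sum_{i\in U_n}t_{in},\qquad t_{in}=\min\{1,(3\beta\kappa\sigma_i/r_{n+1})^2\}, \tag{9}$$
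where $t_{in}=1$ if $r_{n+1}=0$.

By Lemma 3, the sets $U_n$ decrease and are eventually empty. Fix $i\in U_0$, and let $n_i$ be the last index with $i\in U_{n_i}$. For $n=n_i-1-a$ with $a\ge0$,
$$\sigma_i<4LKr_{n_i}\le4LK\theta^ar_{n+1},$$
so $t_{in}\le(12\kappa^2\theta^a)^2$. Since $\theta\le e^{-1/(8\kappa^2)}$,
$$\sum_{n\le n_i}t_{in}\le1+\lceil8\kappa^2\ln(12\kappa^2)\rceil+\frac1{1-\theta}\le16\kappa^2\ln(7\kappa).$$
Summing (9) over the bad indices and using $|U_0|\le q_0$ completes the proof. ∎

From now on we work in one of two settings.

- **Setting I.** The function $\psi$ is admissible. Put $\nu_\ell=1$ and $\varepsilon_\ell=\theta^\ell$.
- **Setting II.** The hypotheses of Theorem 1 hold and $\ell\ge\ell_0$. Put $\nu_\ell=2^{\ell-\ell_0}$ and $\varepsilon_\ell=2^{1-\nu_\ell}$.

**Theorem 2.** Suppose that
$$M\ge8\kappa^2\beta L\max_j\operatorname{diam}(P_j)/\bar r. \tag{10}$$
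If $(z_{k-1},p_{k-1})$ is close, then Steps 1 and 2 are well defined and $(z_k,p_k)$ is close. The residuals $r_k=\|F_0(z_k,p_k)\|$ satisfy
$$r_k\le\varepsilon_\ell\,\bar r\,\min\Big\{1,\frac{r_{k-1}+\beta L\|p_k-p_{k-1}\|}{\bar r}\Big\}^{\nu_\ell}. \tag{11}$$

*Proof.* Consider one increment from a close pair $(z,p)$, with residual $r$, to $p'$. By convexity $p'\in P$, and by (10), $\beta L\|p'-p\|\le(1-\theta)\bar r$.

Each of $\|z-S(p)\|$, $\|S(p')-S(p)\|$ and $\|\bar z-z\|$ is at most $K\bar r$. Both predictor candidates therefore lie within $3K\bar r\le\rho$ of $S(p')$. The chosen one has residual at most
$$r+\beta L\|p'-p\|\le(2-\theta)\bar r\le\rho/(2K).$$
Lemma 3 applies, and the corrector returns a close pair because $\theta(2-\theta)\le1$.

By induction, the residual $r'$ after Step 1 is at most both $\bar r$ and $r_{k-1}+\beta L\|p_k-p_{k-1}\|$. In Setting I, Lemma 3 gives $r_k\le\theta^\ell r'$.

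In Setting II, no step increases the residual, and at least $\ell-\ell_0$ steps satisfy the inequality of Theorem 1. Hence $r_k\le r'(C_0r')^{\nu_\ell-1}$, and (11) follows from $C_0\bar r\le1/2$. ∎

For $\varepsilon_\ell<1$, (11) is an ISS estimate with no restriction on the state increment.

It remains to examine Step 4. Given $w$, let $\tilde w$ have the same inputs, with states obtained by simulating $f_d$ from $x$. By induction over the horizon, there is $\hat L$ such that
$$\max\{\|\tilde w-w\|,\ \|h(\tilde w)-h(w)\|\}\le\hat L\|g(w,x)\|$$
whenever $x\in P$ and $\|z-S(x)\|\le\rho$.

**Lemma 4.** Suppose that
$$T\ge8\kappa^2\ln\big(\chi(1+\hat L)\big). \tag{12}$$
If Step 4 starts from a close pair $(z,x)$ with residual $r$, then the simulated trajectory $\tilde w$ of its result is feasible for (2). It lies within $(1+K\chi)r$ of the primal part of $S(x)$.

*Proof.* With $\eta=r$, we have $\|F_\eta(z,x)\|+\beta\sqrt q\,\eta\le\chi r\le\rho/(2K)$. By Lemma 3, the result $\hat z$ satisfies
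$$\|F_\eta(\hat z,x)\|\le\theta^T\chi r\le\eta/(1+\hat L),\qquad\|F_0(\hat z,x)\|\le\chi r.$$
The distance bound follows from (7) and the definition of $\hat L$. Since $\psi(a,b)\le a$, we have $h_i(\hat w)+\eta\le\|F_\eta(\hat z,x)\|$. Therefore
$$h_i(\tilde w)\le-\eta+(1+\hat L)\|F_\eta(\hat z,x)\|\le0.\qquad∎$$

## VI. ISS Properties of Suboptimal MPC

Assumptions 1–4 hold throughout this section. The letter $C$ denotes constants that may change between occurrences but do not depend on $k$, $M$, $\ell$ or $T$. Two lemmas take the place of Lipschitz continuity of the feedback.

**Lemma 5.** For all $x,x'\in\Omega$,
$$V(x)\le C\|x\|^2,\qquad V(x')\le V(x)+C(\|x\|+\|x'-x\|)\|x'-x\|. \tag{13}$$
In particular, $V$ is continuous on $\Omega$.

*Proof.* Let $z=S_j(p)$ and $z'=S_j(p')$, and expand $V_j(p')=\mathcal L(z',p')$ around $(z,p)$. The first order term in $z'-z$ is $h(w)^T(v'-v)$. Its $i$th summand is nonzero only if $h_i(w)<0$ and $v_i'>0$. In that case $h_i(w')=0$, so the summand equals
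$$(h_i(w)-h_i(w'))(v_i'-v_i)=O(\|p'-p\|^2).$$
With $\pi_j(p)=\nabla_x\mathcal L(S_j(p),p)$, we obtain
$$V_j(p')\le V_j(p)+\pi_j(p)^T(p'-p)+C\|p'-p\|^2.$$

For $x\in\Omega$, choose $j$ as in Definition 1. Since $V\le V_j$ on $P_j$,
$$0\le V(x+y)\le V(x)+\pi_j(x)^Ty+C\|y\|^2,\qquad\|y\|\le\delta. \tag{14}$$
At $x=0$ this forces $\pi_j(0)=0$. Since $V$ is bounded on $\Omega$, the first inequality follows.

Now take $y$ opposite to $\pi_j(x)$, with length $\delta\|x\|/\max_\Omega\|\cdot\|$. Then (14) gives $\|\pi_j(x)\|\le C\|x\|$. This proves the second inequality for $\|x'-x\|\le\delta$. Boundedness of $V$ proves it for larger distances. ∎

For $s\ge0$, define the compact set of nearly optimal selections
$$E_s=\{(x,j):x\in\Omega\cap P_j,\ V_j(x)\le V(x)+s\}.$$

**Lemma 6.** There are $s_*,\delta_*>0$ such that every $(x,j)\in E_{s_*}$ satisfies

- (a) $\varphi_j(x)+d+\zeta\in\Omega$ for all $d\in\mathcal D$ and $\|\zeta\|\le\delta_*$;
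- (b) $V(\varphi_j(x))\le V(x)-\frac12\alpha_l(\|x\|)$;
- (c) $\|\varphi_j(x)\|\le C\|x\|$.

*Proof.* As $s\downarrow0$, the compact sets $E_s$ decrease to $E_0$, on which $\varphi_j(x)\in\Phi(x)$. Assumption 4 and compactness give (a).

We claim that, after reducing $s_*$ and $\delta_*$, every $(x,j)\in E_{s_*}$ with $\|x\|\le\delta_*$ has $V_j(x)=V(x)$. Otherwise there are $x_n\to0$ and fixed indices $i,j$ with
$$V(x_n)=V_i(x_n)<V_j(x_n)\to0.$$
Then $V_i(0)=V_j(0)=0$, so $S_i(0)=S_j(0)$ by uniqueness and the LICQ. For large $n$, the KKT point $S_i(x_n)$ lies within $\rho$ of $S_j(x_n)$. By (7) the two points coincide, which is a contradiction.

Reduce $s_*$ further so that $s_*\le\alpha_l(\delta_*)/2$. Then $V_j(x)\le V(x)+\alpha_l(\|x\|)/2$ on $E_{s_*}$, and (3) gives (b).

If $(0,j)\in E_{s_*}$, then (b) gives $\varphi_j(0)=0$, and (c) follows from Lipschitz continuity of $S_j$. For any other $j$, the states with $(x,j)\in E_{s_*}$ stay away from the origin, and (c) follows from boundedness. ∎

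Measure the error of the optimizer by $e_k=\max_j\|z_k^j-S_j(p_k^j)\|$. The main result follows.

**Theorem 3.** Let Assumptions 1–4 hold. Fix an atlas and one of Settings I and II, and let $M$ and $T$ satisfy (10) and (12). Consider any $x_0\in\Omega$, any disturbances in $\mathcal D$, and any close initial pairs $(z_{-1}^j,p_{-1}^j)$. The parameters $p_{-1}^j$ need not be near $x_0$.

**(i)** There is $\varepsilon'\in(0,1)$ such that the following holds if $\varepsilon_\ell\le\varepsilon'$. For all $k\ge0$, we have $x_k\in\Omega$ and $(x_k,u_k)\in Z$. The input sequence computed in Step 4 is feasible for (2), with cost at most $V(x_k)+C\varepsilon_\ell$. Moreover, for some $\hat\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K$,
$$\|x_k\|\le\hat\beta(\|x_0\|,k)+\hat\gamma\big(\varepsilon_\ell+\sup\nolimits_i\|d_i\|\big).$$

**(ii)** Suppose also that $\alpha_l(\|x\|)\ge a_l\|x\|^m$ on $\Omega$, with $a_l>0$ and $m\ge2$. There is $\varepsilon^*\in(0,\varepsilon']$ such that, if $\varepsilon_\ell\le\varepsilon^*$ and $\nu_\ell\ge m-1$, then
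$$\|x_k\|+e_k\le\hat\beta(\|x_0\|+e_0,k)+\hat\gamma\big(\sup\nolimits_i\|d_i\|\big). \tag{15}$$
In particular, the undisturbed plant-optimizer system is asymptotically stable and converges from every $x_0\in\Omega$. For $m=2$, the convergence is exponential and $\hat\gamma$ in (15) can be taken linear.

The thresholds $\varepsilon'$ and $\varepsilon^*$ do not depend on $M$, $\ell$, $T$, the initial data or the disturbance sequence. The conditions on $\ell$ in (ii) hold for all $\ell\ge\ell^*$, where
$$\ell^*=\begin{cases}\lceil8\kappa^2\ln(1/\varepsilon^*)\rceil&\text{in Setting I with }m=2,\\[2pt]\ell_0+\big\lceil\log_2\max\{m-1,\ 1+\log_2(1/\varepsilon^*)\}\big\rceil&\text{in Setting II.}\end{cases}$$

*Proof.* Let $r_k=\max_j\|F_0(z_k^j,p_k^j)\|$. By Theorem 2, all stored pairs remain close, and for $k\ge0$,
$$r_k\le\varepsilon_\ell\bar r,\qquad e_k/K\le r_k\le\beta Le_k. \tag{16}$$

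(i) Suppose $x_k\in\Omega$. The branches compared in Step 3 include an optimal one, and each satisfies $|J(w_k^j)-V_j(x_k)|\le Cr_k$. Hence
$$V_{j_k}(x_k)\le V(x_k)+Cr_k.$$
By Lemma 4, the input sequence of Step 4 is feasible and costs at most $V(x_k)+Cr_k$. The same lemma gives
$$x_{k+1}=\varphi_{j_k}(x_k)+d_k+\zeta_k,\qquad\|\zeta_k\|\le Cr_k.$$
Choose $\varepsilon'$ so that $C\bar r\varepsilon'\le\min\{s_*,\delta_*\}$. Then $(x_k,j_k)\in E_{s_*}$, and $x_{k+1}\in\Omega$ by Lemma 6(a). By induction, these statements hold for all $k$.

Put $n_k=r_k+\|d_k\|$. Apply (13) to the points $\varphi_{j_k}(x_k)$ and $x_{k+1}$ of $\Omega$, and use Lemma 6(b) and (c). This yields
$$V(x_{k+1})\le V(x_k)-\tfrac12\alpha_l(\|x_k\|)+C(\|x_k\|+n_k)n_k. \tag{17}$$
Lemma 6(c) also gives
$$\|x_{k+1}-x_k\|\le C(\|x_k\|+n_k). \tag{18}$$
Since $\Omega$ is bounded, (4), (16) and (17) give the last estimate in (i).

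(ii) Let $\mu=m/(m-1)$, so that $1<\mu\le2\le m$. The quantities $r_k$ and $\|d_k\|$ are uniformly bounded. Young's inequality therefore turns (17) into
$$V(x_{k+1})\le V(x_k)-\tfrac{a_l}4\|x_k\|^m+C_1(r_k^\mu+\|d_k\|^\mu).$$
Projections onto convex sets are nonexpansive, and $\min\{1,t\}^{\nu_\ell}\le t^{m-1}$ for $t\ge0$. Thus (11) and (18) give $r_{k+1}\le C\varepsilon_\ell(\|x_k\|+n_k)^{m-1}$. Raising this to the power $\mu$, we get
$$r_{k+1}^\mu\le C_2\varepsilon_\ell^\mu\big(\|x_k\|^m+r_k^\mu+\|d_k\|^\mu\big).$$

Choose $\varepsilon^*\le\varepsilon'$ with $2C_1C_2(\varepsilon^*)^\mu\le\min\{a_l/8,\,C_1/2\}$. Then $W_k=V(x_k)+2C_1r_k^\mu$ satisfies
$$W_{k+1}-W_k\le-\tfrac{a_l}8\|x_k\|^m-\tfrac{C_1}2r_k^\mu+\tfrac{3C_1}2\|d_k\|^\mu.$$
By (13), (16) and $V\ge\alpha_l(\|\cdot\|)$, the number $W_k$ lies between two $\mathcal K_\infty$ functions of $\|x_k\|+e_k$. Hence (4) gives (15).

For $m=2$, all these bounds are quadratic. Then $W_{k+1}\le\vartheta W_k+C\|d_k\|^2$ for some $\vartheta<1$, which gives exponential decay and a linear gain. The formula for $\ell^*$ follows from the definitions of $\varepsilon_\ell$ and $\nu_\ell$. ∎

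**Remark 2.** In Setting II, a cost within $\epsilon$ of the optimum at every sample requires only $\ell=\ell_0+\log_2\log_2(1/\epsilon)+O(1)$ as $\epsilon\to0$.

If $n_b=1$, the single initialization $(S(0),0)$ works for every $x_0\in\Omega$. On a sufficiently small sublevel set, one can also take $M=1$, because shrinking $P$ leaves the constants valid. The controller is then SSPC with a safeguarded predictor, a line search and Step 4.

Because Step 4 produces a feasible sequence, the cost comparison of [9] can replace the growth condition in the undisturbed case.

**Corollary 1.** In the situation of Theorem 3, let $\Omega=\{V\le\bar V\}$ with $\bar V>0$, and let $d_k=0$. Suppose that a terminal law realizing Assumption 2 is available. For $k\ge1$, apply the first input of the cheaper of two sequences: the one from Step 4, and the previously chosen sequence, shifted and completed by the terminal law. If $\varepsilon_\ell$ is small enough, then for any $\alpha_l\in\mathcal K_\infty$ in Assumption 2:

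- $x_k\in\Omega$ and $(x_k,u_k)\in Z$ for all $k$;
- $\|x_k\|+e_k$ tends to zero and is bounded by a class $\mathcal K$ function of $\|x_0\|+e_0$.

The required size of $\varepsilon_\ell$ depends on $\alpha_l$.

*Proof.* While $x_k\in\Omega$, both candidates are feasible. The cost $J_k$ of the chosen one satisfies $J_0\le V(x_0)+Cr_0$. Its shift is feasible at $x_{k+1}$ and costs at most $J_k-\alpha_l(\|x_k\|)$.

The maximum of $V-\alpha_l(\|\cdot\|)$ over $\Omega$ is less than $\bar V$. For small $\varepsilon_\ell$, induction therefore gives $x_{k+1}\in\Omega$ and $J_{k+1}\le J_k-\alpha_l(\|x_k\|)\le\bar V$. Hence
$$\sum_k\alpha_l(\|x_k\|)\le J_0\le C(\|x_0\|^2+e_0).$$
This proves the claims for $x_k$. They carry over to $e_k$ by (16), since (11) gives $r_{k+1}\le\varepsilon_\ell(r_k+\beta L\|x_{k+1}-x_k\|)$ with $\varepsilon_\ell<1$. ∎

## VII. Examples

### A. The undamped method can fail for every iteration count

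The method of [1] takes one Euler predictor step and $\ell$ full corrector steps per sample, with $\psi_{FB}$. Its analysis assumes that the constants of quadratic convergence can be chosen uniformly over the parameter set [1, Remark 2]. The following example shows that the stability conclusion itself can fail.

The example is regular at all interior states of $\Gamma$. This is the most that can be asked of any OCP, because the LICQ at a feasible point makes all nearby states feasible.

**Proposition 1.** There is a linear-quadratic OCP with one state, nine bounded inputs and $N=1$ with the following properties. It satisfies Assumptions 1 and 2 with $\alpha_l(s)=s^2$. Its KKT point is unique and regular at every interior point of $\Gamma=[-1,1]$. Yet, for every $\ell\ge1$, the origin of the plant-optimizer system under the method of [1] is not asymptotically stable.

*Proof.* We construct a cycle of Newton's method and then an OCP around it.

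*The cycle.* For $t\ge0$, define the increasing functions
$$R_\pm(t)=\big(\sqrt{1+t^2}\pm1\big)\big(\sqrt{1+t^2}\pm t\big).$$
At the point $(a,-ta)$, the ratio $\partial_a\psi_{FB}/\partial_b\psi_{FB}$ equals $R_-(t)$ if $a>0$, and $R_+(t)$ if $a<0$. Consider the intervals
$$I_0=[2,2.002],\quad I_1=[0.291,0.292],\quad I_2=[0.031,0.032],\quad I_3=[0,0.0006].$$
Evaluation at the endpoints gives $R_-(I_n)\subset I_{n+1}$ for $n=0,1,2$, and $R_+(I_3)\subset I_0$. The composite map has a fixed point. Hence there are $t_n\in I_n$ with $t_{n+1}=R_-(t_n)$ for $n\le2$, and $t_0=R_+(t_3)$.

Put $(a_0,\dots,a_3)=(10,94,220,-1)$ and $b_n=-t_na_n$, with indices modulo 4. Then
$$\nabla\psi_{FB}(a_n,b_n)^T(a_{n+1},b_{n+1})=0\quad\text{for all }n. \tag{19}$$
By symmetry, the same holds with $a$ and $b$ exchanged.

*The Hessian.* In $\mathbb R^8$, define
$$Y^n=(a_n,\dots,a_{n+3},b_n,\dots,b_{n+3}),\qquad W^n=(b_n,\dots,b_{n+3},a_n,\dots,a_{n+3}).$$
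Their averages over $n$ are $\bar Y=(\bar a\mathbf 1,\bar b\mathbf 1)$ and $\bar W=(\bar b\mathbf 1,\bar a\mathbf 1)$, where $\mathbf 1\in\mathbb R^4$, $\bar a=80.75$ and $\bar b\in[-13.7,-13.5]$.

The $4\times4$ matrix with entries $(Y^n-\bar Y)^T(W^{n'}-\bar W)$ is symmetric and circulant, and it annihilates $\mathbf 1$. By the discrete Fourier transform, its other eigenvalues are $2A_1$, $2A_2$ and $2A_1$, where
$$\begin{aligned}A_1&=(a_0-a_2)(b_0-b_2)+(a_1-a_3)(b_1-b_3)\\&=210(10t_0-220t_2)-95(94t_1+t_3)>100,\\A_2&=(a_0-a_1+a_2-a_3)(b_0-b_1+b_2-b_3)\\&=137(94t_1-10t_0-220t_2-t_3)>30.\end{aligned}$$
Let $\mathbf Y$ and $\mathbf W$ have the columns $Y^n-\bar Y$ and $W^n-\bar W$, for $n=0,1,2$. Then $\mathbf Y^T\mathbf W$ is symmetric positive definite.

With $\Pi$ the orthogonal projector onto $(\operatorname{range}\mathbf Y)^\perp$, set
$$Q=\mathbf W(\mathbf Y^T\mathbf W)^{-1}\mathbf W^T+\Pi/20.$$
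This matrix is symmetric positive definite, and $Q(Y^n-\bar Y)=W^n-\bar W$ for all $n$. It acts as $I/20$ on vectors that are constant on each block of four entries, since these are orthogonal to the columns of $\mathbf Y$ and $\mathbf W$.

*The OCP.* Let $\gamma=4\bar a|\bar b|\in[4360,4426]$ and $0<\tau\le10^{-4}$. Take $u=(y,s)\in[0,300]^8\times[0,300]$, $|x|\le1$, $X_f=[-1,1]$, and
$$f_d=x+\tau(2\gamma x+\bar W^Ty+3\gamma s),$$
$$l=x^2+\tfrac12(y-x\bar Y)^TQ(y-x\bar Y)+\tfrac12s^2,\qquad V_f=\frac{x^2}{2\tau}.$$
For $x\ge0$, use $y=x(3\bar a\mathbf 1,0)$ and $s=0$. For $x<0$, use $y=0$ and $s=-x$. Both inputs are admissible, and both give $f_d=(1-\tau\gamma)x$ and $l\le2630x^2$. The terminal cost decreases by $(\gamma-\tau\gamma^2/2)x^2\ge3380x^2$. Hence Assumption 2 holds.

The OCP is strictly convex in $u$. For $|x|<1$, its minimizer satisfies $V_f(\xi_1)\le V(x)\le V_f(x)$, so only input bounds can be active. The KKT point is therefore unique and regular.

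*The closed loop.* Fix $0<x<1$. Let $z^n$ have $\xi_0=\xi_1=x$, $y=xY^n$ and $s=0$. Give the lower input bounds the multipliers $(xW^n,3\gamma x)$, and all other inequalities the multiplier zero. Determine $\lambda$ from $\nabla_\xi\mathcal L=0$.

Since $\bar W^TY^n=-2\gamma$, we have $g=0$. The identity $Q(Y^n-\bar Y)+\bar W=W^n$ gives $\nabla_w\mathcal L=0$.

Because $G_0$ is affine, a full corrector step from $z$ returns the solution $z'$ of $\Lambda(z)G_0(z',x)=0$. At $z=z^n$ this solution is unique, since the Newton matrix belongs to the nonsingular family $\mathcal B(0)$ of the appendix.

The point $z^{n+1}$ solves this system. For the bounds $y\ge0$, this is (19). The remaining complementarity rows only require $s=0$ and zero multipliers for the inactive constraints. So a corrector step maps $z^n$ to $z^{n+1}$.

The input of every $z^n$ gives $f_d=x$, so the predictor does nothing. The closed loop started at $(x,z^0)$ therefore has $x_k=x$ for all $k$, whatever $\ell$ is. These initial conditions tend to the origin as $x\downarrow0$. ∎

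Theorem 3 applies to the same problem on every sublevel set $\{V\le\bar V\}\subset(-1,1)$ with $\bar V>0$, using one branch and the same function $\psi_{FB}$.

### B. A discontinuous optimal feedback

Let $N=1$, $u\in[-\frac12,\frac32]$ and $X_f=[-2,2]$. The function $b(u)=3u^2-2u^3$ takes values in $[0,1]$ on the input set. Put
$$f_d=(1-b(u))x^2+\tfrac12b(u),\qquad l=x^2+25u^2(1-u)^2,\qquad V_f=2x^2.$$
Since $f_d$ is a convex combination of $x^2$ and $1/2$, the global minimizers are $u=0$ for $x^2\le1/2$ and $u=1$ for $x^2\ge1/2$. These inputs also verify Assumption 2.

On $[-1.1,1.1]$, both $u=0$ and $u=1$ are stationary, and no inequality is active. The second derivatives of the reduced cost are $50+24x^2(\frac12-x^2)$ and $44+12x^2$, and both are positive. The two branches form an atlas for $\Omega=[-1,1]$, and $\Phi(\Omega)\subset[0,\frac12]$.

From $x_0=1$, exact tracking of the first branch gives $x_k=1$ for all $k$. Exact tracking of the second gives $x_k=1/2$ for $k\ge1$. Neither branch alone is stabilizing on $\Omega$, whereas Theorem 3 gives exponential stability on all of $\Omega$ with $n_b=2$.

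## VIII. Conclusions

Under Assumptions 1–4, and given an initialized atlas, a damped SSPC method with a fixed number of linear solves preserves a prescribed invariant set of ideal MPC and satisfies the constraints exactly. Under the stated growth conditions it is ISS on that set, even if the optimal feedback is discontinuous or constraints are weakly active at the origin. In the latter case, the undamped method can fail for every iteration count.

The bounds involve problem constants that we have not tried to compute or optimize. When one branch is not enough, the atlas must be found offline and may be large. Its construction, and the boundary of the feasible set where the LICQ fails, are not treated here.

## Appendix

**Proof of Lemma 2.** It suffices to treat one branch. Let $\mathcal B(p)$ be the set of matrices $\Lambda\nabla_zG(S(p),p)$ with $\omega_i\in\partial\psi(y_i^*(p))$, where $y_i^*(p)=(-h_i,v_i)$ is evaluated at $S(p)$.

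We first show that these matrices are nonsingular, by the standard argument (compare [22]). A kernel vector $(\dot w,\dot\lambda,\dot v)$ satisfies
$$\nabla_w^2\mathcal L\,\dot w+\nabla_wg^T\dot\lambda+\nabla h^T\dot v=0,\qquad\nabla_wg\,\dot w=0,\qquad\omega_{i1}\nabla h_i\dot w=\omega_{i2}\dot v_i.$$
Since $\psi$ vanishes on the positive half-axes, $\omega_{i1}=0<\omega_{i2}$ if $h_i<0$, and $\omega_{i2}=0<\omega_{i1}$ if $v_i>0$. Thus $\dot v_i=0$ for inactive constraints, and $\nabla h_i\dot w=0$ whenever $v_i>0$.

Every $\omega_i$ is nonnegative and nonzero, so $\dot v_i\nabla h_i\dot w\ge0$ for all $i$. Multiplying the first equation by $\dot w^T$ gives $\dot w^T\nabla_w^2\mathcal L\,\dot w\le0$. The SSOSC yields $\dot w=0$, and the LICQ then yields $\dot\lambda=0$ and $\dot v=0$.

The map $\partial\psi$ is bounded and has closed graph, so $\bigcup_{p\in P}\mathcal B(p)$ is compact. Choose $K\ge1$ so that all its elements have inverses of norm at most $K/2$.

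Suppose that (7) fails for every $\rho>0$. Then one of its inequalities fails along a sequence with $p_n\to p$, $z_n-S(p_n)\to0$ and $\eta_n\to0$.

A subsequence of the matrices $B_n$ converges to an element of $\mathcal B(p)$. Along it, $\|B_n^{-1}\|\le K$ for large $n$. So the first inequality cannot be the one that fails.

For the second, Lebourg's mean value theorem [21], applied to each $\psi(y_i)$, gives
$$F_0(z_n,p_n)=\tilde\Lambda_n\big[G_0(z_n,p_n)-G_0(S(p_n),p_n)\big].$$
The weights in $\tilde\Lambda_n$ belong to $\partial\psi$ at points converging to $y_i^*(p)$. Divide by $\|z_n-S(p_n)\|$ and pass to a subsequence. We obtain $B\in\mathcal B(p)$ and a unit vector $\zeta$ with $\|B\zeta\|\le1/K$. This contradicts $\|B^{-1}\|\le K/2$.

Finally, uniform continuity of $\nabla_zG$ gives the last inequality of the lemma after a further reduction of $\rho$. ∎
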